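# A Fourth-Root Law for the Worst-Case Number of Broadcasts in Dynamic Event-Triggered Consensus on Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how few broadcasts are compatible with the dynamic triggering inequalities of Pan, Shao, Li and Liu for matrix-weighted consensus, when agents may also broadcast early. Let the positive Laplacian spectrum lie in $[1/\kappa,1]$, and let $\rho$ bound the normalized initial values of the auxiliary variables. For large $\kappa$ and small $\varepsilon$, reducing the disagreement by a factor $\varepsilon$ takes
$$\Theta\big(\kappa^{3/4}\rho^{-1/4}+\sqrt{\kappa}\log(1/\varepsilon)\big)$$
broadcasts per agent, in the worst case over all network sizes and state dimensions. This holds for $\rho\ge1/\kappa$ on leader-follower networks. On leaderless networks it holds for $\rho\ge\kappa^{\eta-1}$, with constants depending on a fixed $\eta>0$. The lower bound covers asynchronous schedules chosen with full knowledge of the system, and uses weight matrices whose dimension grows with $\kappa$. The upper bound is attained by a synchronous schedule that depends only on $\kappa$ and $\rho$. In contrast, the original leader-follower rule needs $\Omega(\kappa/\log\kappa)$ broadcasts in the worst case, for every tuning with $\rho\le c\kappa/\log\kappa$ and a small absolute constant $c$.

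## 1 Introduction

In a matrix-weighted network, each edge couples the vector states of two agents through a semi-definite matrix (Trinh et al., 2018). One edge can be strong in some directions and weak in others. Hence even a network of three agents can have a large condition number $\kappa$ and many different time scales.

Event-triggered protocols aim to reach consensus with few broadcasts (Dimarogonas et al., 2012; Nowzari and Cortés, 2016). Dynamic triggers add an auxiliary variable to the threshold. They were introduced by Girard (2015) and applied to consensus by Yi et al. (2019). Pan et al. (2021a) designed such triggers for leaderless and leader-follower matrix-weighted networks, proved convergence and excluded Zeno behavior. Pan et al. (2021b) added actuator saturation. Other dynamic designs guarantee positive minimum inter-event times (Berneburg and Nowzari, 2019; Liu et al., 2026). These results do not say how many broadcasts are necessary.

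The convergence proofs of Pan et al. (2021a) need only that a triggering inequality remains valid, so they also cover agents that broadcast early. Gleizer et al. (2021) showed that early triggering can save transmissions, and computed near-optimal strategies for a given linear plant. Antunes and Hespanha (2023) proved a limitation of event-triggering for a different criterion, the $\ell_2$ gain.

If no triggering inequality is imposed, the optimal count is classical. Periodic sampling needs order $\kappa\log(1/\varepsilon)$ rounds, while Chebyshev steps need order $\sqrt\kappa\log(1/\varepsilon)$ (Young, 1953; for consensus, Montijano et al., 2013; Yi et al., 2020). The latter order is optimal (Nemirovsky and Yudin, 1983; Scaman et al., 2017). Agarwal et al. (2021) give intermediate upper bounds for Chebyshev schedules with shorter maximal steps. To our knowledge, the optimal dependence on $\kappa$ under a dynamic triggering inequality has not been determined.

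This paper determines it in terms of the *reserve* $\rho$, the normalized initial value of the auxiliary variables. These initial values enter the prefactor of the convergence estimate of Pan et al. (2021a), so a larger reserve gives a weaker guarantee. In the ranges stated in the abstract, the optimal worst-case number of broadcasts per agent has order
$$\Phi(\kappa,\rho,\varepsilon)=\kappa^{3/4}\rho^{-1/4}+\sqrt{\kappa}\log(1/\varepsilon).\tag{1}$$
For $\rho=1$ and fixed small $\varepsilon$, the answer is $\kappa^{3/4}$, which is polynomially above the classical lower bound. It is also polynomially below the cost of the original leader-follower rule, which we show to be $\Omega(\kappa/\log\kappa)$ however the other parameters are tuned.

The exponent arises from two square roots. Informally, the error caused by a slow mode limits the times between broadcasts to about $H=\sqrt{\kappa\rho}$. Keeping many fast modes stable then limits their average to about $\sqrt H$. On a bounded number of agents, these fast modes must come from high-dimensional weights (Proposition 1).

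The model is described in §2. Leaderless networks are treated in §3 and leader-follower networks in §4. Examples follow in §5 and conclusions in §6. Four technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notations

For a symmetric matrix $A$, let $\mu(A)$ be its largest eigenvalue. For a nonzero semi-definite $A$, let $\operatorname{sgn}(A)=\pm1$ be its sign and put $|A|=\operatorname{sgn}(A)A$. Put $|0|=0$. Norms are Euclidean and logarithms are natural. Implied constants are absolute unless stated otherwise.

### 2.2 Matrix-weighted Networks

Consider an undirected network of $n$ agents with states $x_i\in\mathbb R^d$ and neighbor sets $\mathcal N_i$. Each edge carries a nonzero symmetric semi-definite weight $A_{ij}=A_{ji}$. The Laplacian $L$ has diagonal blocks $\sum_j|A_{ij}|$ and off-diagonal blocks $-A_{ij}$.

A *schedule* gives each agent a locally finite set of broadcast instants containing $0$. The intervals between an agent's broadcasts are its *holds*. Let $\hat x_i$ be its last broadcast state, and put
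$$e_i=\hat x_i-x_i,\qquad p_{ij}=\hat x_i-\operatorname{sgn}(A_{ij})\hat x_j .$$

The leaderless protocol is $\dot x=-L\hat x$. The leader-follower protocol is $\dot x=-L_B\hat x+Bu$. Here $u$ stacks equal constant inputs, the blocks $B_{il}$ of $B$ are semi-definite, and $L_B=L+\operatorname{blkdiag}(\sum_l|B_{il}|)$. As in Pan et al. (2021a), we impose Assumption 1 in both cases and Assumption 2 in the second.

**Assumption 1.** The network is connected. There are signs $s_i$ with $\operatorname{sgn}(A_{ij})=s_is_j$ on every edge, and $\operatorname{null}(L)=\{(s_1v,\dots,s_nv):v\in\mathbb R^d\}$.

**Assumption 2.** The network together with its inputs is structurally balanced, and $\sum_{i,l}|B_{il}|\succ0$.

In the leaderless case, let $M=L$ and let $\tilde x$ be the orthogonal projection of $x(0)$ onto $\operatorname{null}(L)$. In the leader-follower case, let $M=L_B\succ0$ and $\tilde x=L_B^{-1}Bu$. The disagreement $\xi=x-\tilde x$ stays in the range of $M$ and satisfies
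$$\dot\xi=-M\hat\xi .\tag{2}$$
A network is *$\kappa$-conditioned* if the positive eigenvalues of $M$ lie in $[1/\kappa,1]$. The upper limit only fixes the unit of time.

### 2.3 Admissible Schedules

Both triggers of Pan et al. (2021a) use a function $g_i=\gamma_i\|e_i\|^2-\sigma_iQ_i$. In the leaderless case,
$$\gamma_i=|\mathcal N_i|\max_{j\in\mathcal N_i}\mu(|A_{ij}|),\qquad Q_i=\tfrac14\sum_{j\in\mathcal N_i}p_{ij}^T|A_{ij}|p_{ij}.$$
In the leader-follower case,
$$\gamma_i=n\Big(\sum_j\mu(|A_{ij}|)+\sum_l\mu(|B_{il}|)\Big)^2+n\sum_j\mu(|A_{ij}|)^2,\qquad Q_i=\|\dot x_i\|^2 .$$
The triggering inequality and the auxiliary system are
$$\theta_ig_i\le\chi_i,\qquad \dot\chi_i=-\beta_i\chi_i-\delta_ig_i,\tag{3}$$
with parameters
$$\sigma_i\in[0,1),\quad\delta_i\in[0,1],\quad\beta_i>0,\quad\theta_i>(1-\delta_i)/\beta_i,\quad\chi_i(0)>0.\tag{4}$$
Under the *original rule*, each agent postpones its broadcast for as long as (3) holds.

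**Definition 1.** A schedule is *$\rho$-admissible* up to time $T$ if (3) holds between the broadcast instants in $[0,T]$, for some parameters satisfying (4) and
$$\chi_i(0)\le\rho\,\gamma_i\|\xi(0)\|^2\quad\text{for all }i.$$

**Definition 2.** Given a network and an initial state with $\xi(0)\neq0$, take the least $N$ with the following property. For some $T$, a $\rho$-admissible schedule achieves $\|\xi(T)\|\le\varepsilon\|\xi(0)\|$, and each agent broadcasts at most $N$ times in $[0,T)$. The supremum of this number over all $\kappa$-conditioned networks and initial states is denoted by $N_{\rm LL}(\kappa,\rho,\varepsilon)$ in the leaderless case and by $N_{\rm LF}(\kappa,\rho,\varepsilon)$ in the leader-follower case.

Both quantities are nonincreasing in $\rho$. Note that the parameters and the schedule may depend on all weights and initial states.

**Lemma 1.** *Put $\omega_i=\beta_i+\delta_i/\theta_i$. Along a $\rho$-admissible schedule, $\chi_i>0$ and*
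$$-\omega_i\chi_i\le\dot\chi_i\le-\omega_i\theta_ig_i,\tag{5}$$
$$\int_0^T\|e_i\|^2\le\rho\|\xi(0)\|^2+\frac1{\gamma_i}\int_0^TQ_i .\tag{6}$$

*Proof.* Substituting $\theta_ig_i\le\chi_i$ into either term of $\dot\chi_i$ gives (5). The left inequality gives $\chi_i>0$. Since $\omega_i\theta_i>1$ by (4), the right inequality gives $\int_0^Tg_i\le\chi_i(0)$, and (6) follows. ∎

## 3 Leaderless Matrix-weighted Networks

We begin with the lower bound.

**Theorem 1.** *Let $\eta\in(0,1]$ and $n=1+\lceil2/\eta\rceil$. There are $c,\kappa_0>0$, depending only on $\eta$, such that*
$$N_{\rm LL}(\kappa,\rho,\varepsilon)\ge c\,\Phi(\kappa,\rho,\varepsilon)$$
*for all $\kappa\ge\kappa_0$, $\rho\ge\kappa^{\eta-1}$ and $0<\varepsilon\le1/(2n)$. The bound already holds on paths of at most $n$ agents with positive diagonal weights of unrestricted dimension.*

*Proof.* Implied constants in this proof depend only on $\eta$, and $\kappa$ is large. It suffices to treat the two terms of (1) separately. For each integer $D\ge1$ we construct an instance, and suppose that a $\rho$-admissible schedule reaches accuracy $\varepsilon$ at time $T$ with at most $D$ distinct broadcast instants in $[0,T)$. We then bound $D$ from below. Taking $D=nN_{\rm LL}$ gives the theorem. All integrals are over $[0,T]$.

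*Step 1: the classical term.* Take $z_r,c_r$ from Lemma 4 with $a=1/\kappa$. Join two agents by the weight $\operatorname{diag}(z_0,\dots,z_D)$, and let $x_1(0)=-x_2(0)=(c_0,\dots,c_D)$. Then $x_2=-x_1$ at all times, so $\|x_1(T)\|\le\varepsilon$. Lemma 4 gives $1\le\varepsilon\exp(23D/\sqrt\kappa)$, that is,
$$D\ge\tfrac1{23}\sqrt\kappa\log(1/\varepsilon).$$

*Step 2: the network for the first term.* By monotonicity, we may multiply $\rho$ by $n^2$ and assume $\rho\ge n^2\kappa^{\eta-1}$. Put $\lambda=n^2/\kappa$. If $\rho>1/\lambda$, the first term of (1) is $O(\sqrt\kappa)$ and Step 1 suffices. Otherwise put
$$a=\sqrt{\lambda/\rho},\qquad\alpha=\min\{1,\sqrt\rho\},\qquad\nu=\frac1{48n^2},\qquad w_j=\max\{\lambda,\nu a^j\}.$$
Then $\lambda\le a\le\kappa^{-\eta/2}\le1/64$ and $\lambda\le\nu$. The sequence $w_j$ is nonincreasing, and
$$w_{n-1}=w_n=\lambda,\qquad w_j^2\rho\le\lambda,\qquad w_j^2\le\nu w_{j+1},\qquad\lambda/a=\sqrt{\lambda\rho}\le\min\{1,\rho\}.\tag{7}$$

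Take $z_r,c_r$ from Lemma 4 for this $a$. On the path $1,\dots,n$, use diagonal weights with the following $D+3$ coordinates.

| Coordinate | Weight on edge $\{j,j+1\}$ | Initial values of the agents |
|---|---|---|
| idle | $1/4$ | $(0,\dots,0)$ |
| slow | $w_j$ | $(1,\dots,1,1-n)$ |
| test $r$, for $0\le r\le D$ | $z_r$ if $j=1$, and $z_r\lambda/a$ if $j\ge2$ | $\alpha c_r(1,-1,0,\dots,0)$ |

All these weights lie in $[\lambda,1/4]$, and the positive spectrum of the unweighted path lies in $[4/n^2,4]$. So the network is $\kappa$-conditioned. Also $\tilde x=0$ and $\|x(0)\|\le n$. The idle coordinate stays zero and ensures $\gamma_i\ge1/4$. On the other coordinates, $L$ has norm at most $1/8$.

*Step 3: the error of agent 1.* Let $y\in\mathbb R^n$ be the slow coordinate, and put
$$E_i=\int\|e_i\|^2,\qquad K=\int\|\dot y\|^2 .$$
We claim that $K=O(\lambda)$ and $E_1=O(\rho)$. By (6),
$$E_i\le n^2\rho+\int\sum_{j\in\mathcal N_i}p_{ij}^TA_{ij}p_{ij}.\tag{8}$$
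Summing over $i$ and applying Lemma 2 with $p=1$ gives
$$\sum_iE_i\le n^3\rho+2\int\hat x^TL\hat x\le n^3\rho+2n^2+\tfrac14\sum_iE_i .$$
Hence $\sum_iE_i=O(1+\rho)$.

Let $J$ be the contribution of the test coordinates to $\int\hat x^TL\hat x$. Lemma 2 on these coordinates, followed by (7), gives
$$J\le2\alpha^2+\frac{E_1+E_2}{16}+\frac{\lambda}{8a}\sum_iE_i\le\frac{E_1+E_2}{16}+O(\rho).\tag{9}$$

In the slow coordinate, $w_j(\hat y_j-\hat y_{j+1})=-(\dot y_1+\dots+\dot y_j)$. Thus $\int w_j(\hat y_j-\hat y_{j+1})^2\le nK/w_j$, and (8) yields
$$E_i\le n^2\rho+J+2nK/w_i .$$
Inserting the cases $i=1,2$ into (9) gives $J\le nK/w_2+O(\rho)$. Therefore
$$\max\{E_j,E_{j+1}\}\le3nK/w_{j+1}+O(\rho),\qquad1\le j\le n-1.\tag{10}$$

The Laplacian $S$ of the slow coordinate satisfies $\|Sv\|^2\le8\sum_jw_j^2(v_j^2+v_{j+1}^2)$ for every $v$. Also $y(0)^TSy(0)=n^2\lambda$. Lemma 2 with $p=2$, together with (10) and (7), gives
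$$K\le n^2\lambda+8\sum_{j=1}^{n-1}w_j^2(E_j+E_{j+1})\le O(\lambda)+24n^2\nu K=O(\lambda)+\tfrac12K .$$
So $K=O(\lambda)$. Since $w_2\ge\nu\lambda/\rho$, (10) now gives $E_1=O(\rho)$. None of the constants depends on $D$ or $T$.

*Step 4: counting broadcasts.* Let $h_k$ be the lengths of the holds of agent 1, the last one truncated at $T$. Since $\|x(T)\|\le1/2$, we have $|y_1(T)-y_1(0)|\ge1/2$. Step 3 gives $aE_1+2K/a=O(\sqrt{\lambda\rho})$. By Lemma 3, there is a constant $b_0>0$ with
$$\sum_k\log(1+ah_k)\ge b_0/\sqrt{\lambda\rho}.$$
The test coordinates of $x_1(T)$ have norm at most $1$, so Lemma 4 gives
$$\frac{b_0}{\sqrt{\lambda\rho}}\le23D\sqrt a+\log\frac1\alpha\le23D\sqrt a+\frac1{\sqrt\rho}.\tag{11}$$
For large $\kappa$ we have $\sqrt\lambda\le b_0/2$. Hence $D\ge(b_0/46)\lambda^{-3/4}\rho^{-1/4}$, as required. ∎

**Remark 1.** Three agents suffice when $\rho\ge1$. The proof uses admissibility only through (6). It therefore also covers the static inequality $g_i\le0$, and any trigger that guarantees $\int\|e_i\|^2\le\rho\|\xi(0)\|^2$.

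**Remark 2.** If the parameters are fixed before the initial state is known, scaling up that state makes the reserve arbitrarily small. Every schedule obeying (3), including the original rule, then needs at least a constant times $\kappa^{1-\eta/4}$ broadcasts in the worst case to reach accuracy $1/(2n)$. The constant depends only on $\eta$.

We now give the matching schedule, which applies to both types of network.

**Theorem 2.** *Let $\kappa\ge1$ and $\rho\ge1/\kappa$. There is a synchronous schedule, depending only on $\kappa$ and $\rho$, with the following properties on every $\kappa$-conditioned network.*

1. *If $R>0$ and $\|\xi(0)\|\le R$, then (3) holds for all time with any $\sigma_i\in[0,1)$ and*
$$\delta_i=1,\qquad\beta_i=\frac1{12\kappa},\qquad\theta_i=\frac\rho{12},\qquad\chi_i(0)=\rho\gamma_iR^2 .$$
2. *Every hold has length at least $\min\{1/5,\rho/72\}$, and $\|\xi(t)\|\le2^{-\lfloor t/(3\kappa)\rfloor}\|\xi(0)\|$.*
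3. *For each $\varepsilon\in(0,1/2]$, the bound $\|\xi(t)\|\le\varepsilon\|\xi(0)\|$ holds permanently after $O(\Phi(\kappa,\rho,\varepsilon))$ broadcasts per agent.*

*In particular, $N_{\rm LL}$ and $N_{\rm LF}$ are $O(\Phi)$ for $\varepsilon\le1/2$.*

*Proof.* A common hold of length $h$ multiplies $\xi$ by $I-hM$. We may therefore treat each eigenvalue $\lambda\in[1/\kappa,1]$ separately.

*Step 1: one stage.* Given $b\in[1/(72\kappa),\kappa]$, define
$$\tau_1=\min\{1,b\},\qquad\tau_{k+1}=\tau_k+\min\{\tau_k,b\},\qquad T_k=\tau_1+\dots+\tau_k .$$
A stage runs the blocks of Lemma 5 with durations $\tau_1,\tau_2,\dots$ and stops at the first $k$ with $T_k\ge\kappa$. If it starts from $\xi^0$, we claim:

- (a) it lasts at most $3\kappa$;
- (b) $\|\xi\|\le\|\xi^0\|$ throughout, and $\|\xi\|\le\|\xi^0\|/2$ at its end;
- (c) $\int\|e\|^2\le9b\|\xi^0\|^2$ over the stage;
- (d) it contains $O(\kappa^{3/4}b^{-1/4})$ holds.

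Claim (a) follows from $\tau_1\le1$ and $\tau_{k+1}\le2\tau_k$.

Put $Y_0=1$ and $Y_k=\prod_{j\le k}(1+\tau_j\lambda)^{-1}$, so that $Y_k\le(1+T_k\lambda)^{-1}$. By Lemma 5, a mode of initial amplitude $1$ has amplitude at most $Y_{k-1}$ during block $k$, and at most $Y_k$ at its end. This proves (b).

During block $k$, the error of this mode is at most $\tau_k\lambda Y_{k-1}$. Its integrated square is thus at most $\tau_k^3\lambda^2Y_{k-1}^2$. For $k=1$ this is at most $b$. For $k\ge2$, the inequalities $\tau_1^2\le b\tau_1$ and $\tau_{j+1}^2-\tau_j^2\le3b\tau_j$ give $\tau_k^2\le4bT_{k-1}$. Hence
$$\tau_k^3\lambda^2Y_{k-1}^2\le8b\,(T_{k-1}\lambda Y_{k-1})(\tau_{k-1}\lambda Y_{k-1})\le8b\,(Y_{k-2}-Y_{k-1}).$$
Summing proves (c).

Blocks with $\tau_k<b$ occur only when $b>1$. Their durations are $1,2,4,\dots$, so they contain $O(\sqrt b)$ holds in total. The remaining $m$ blocks have durations at least $b,2b,\dots,mb$, so $m\le\sqrt{6\kappa/b}$. By Lemma 5 and the Cauchy–Schwarz inequality, they contain at most $m+4\sqrt{3\kappa m}$ holds. In the given range of $b$, each of these terms is $O(\kappa^{3/4}b^{-1/4})$. This proves (d).

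*Step 2: the schedule.* Run stages $s=0,1,\dots$ with $b=\min\{\kappa,2^s\rho/72\}$. Statement 2 follows from (a), (b) and Lemma 5. Summing (d) over the first $\lceil\log_2(1/\varepsilon)\rceil$ stages gives statement 3.

Write $\beta=1/(12\kappa)$. In stage $s$ we have $\|\xi\|\le2^{-s}R$, $\|e\|\le2^{1-s}R$ and $\exp(\beta t)\le(4/3)^{s+1}$. By (c),
$$\int_0^\infty\exp(\beta t)\|e\|^2dt\le\sum_{s\ge0}\Big(\frac43\Big)^{s+1}\frac{9\cdot2^s\rho}{72}\,4^{-s}R^2=\frac{\rho R^2}2 .$$
Moreover, $\theta_i\exp(\beta t)\|e(t)\|^2\le\frac49\rho R^2$. Since $g_i\le\gamma_i\|e\|^2$, we obtain
$$\exp(\beta t)\chi_i(t)=\chi_i(0)-\int_0^t\exp(\beta t')g_i(t')\,dt'\ge\tfrac12\rho\gamma_iR^2>\exp(\beta t)\,\theta_ig_i(t).$$
This proves statement 1. ∎

The large dimension in Theorem 1 cannot be avoided on a bounded number of agents.

**Proposition 1.** *Suppose that $M$ has $m$ distinct positive eigenvalues, all in $[1/\kappa,1]$. For every $\rho>0$, a $\rho$-admissible schedule depending on these eigenvalues reaches $\xi=0$ with $m+O(\sqrt{\kappa/\rho})$ broadcasts per agent.*

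*Proof.* Keep the values of $b$ from Step 2 above, but build each stage differently. Use common holds of length $h=\min\{jb,1/\Lambda\}$. Here $\Lambda$ is the largest eigenvalue not yet eliminated, and a hold of length $1/\Lambda$ eliminates it. The number $j-1$ counts the earlier holds of this stage that eliminated nothing. End the stage once its duration reaches $\kappa$ or no eigenvalue remains.

At time $t$ of the stage, a surviving mode of initial amplitude $1$ has amplitude $Y\in[0,\exp(-\lambda t)]$. Since $h\le\kappa$, claims (a) and (b) hold. A hold that takes $Y$ to $Y^+$ contributes at most $(h^2\lambda Y)(Y-Y^+)$ to the integrated squared error. If $j=1$, then $h^2\lambda Y\le b$. If $j\ge2$, then $t\ge bj^2/4$, so $h^2\lambda Y\le4b\lambda t\exp(-\lambda t)\le2b$. Thus (c) holds, and admissibility follows as before.

A stage has at most $2\sqrt{\kappa/b}$ holds that eliminate nothing, and none when $b=\kappa$. Summing over the stages gives the count. ∎

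**Remark 3.** Since $m\le nd$, the bound $\kappa^{3/4}\rho^{-1/4}$ requires $nd=\Omega(\kappa^{3/4}\rho^{-1/4})$ when $\kappa\rho$ is large. The construction in Theorem 1 works with a dimension of this order.

## 4 Leader-follower Matrix-weighted Networks

For leader-follower networks, the law holds down to $\rho=1/\kappa$ with absolute constants. The lower bounds in this section need only one agent and one input. In that case $M=|B_{11}|$, $\gamma_1=\mu(M)^2$ and $Q_1=\|M\hat\xi\|^2$.

**Theorem 3.** *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $\rho\ge1/\kappa$ and $0<\varepsilon\le1/3$,*
$$N_{\rm LF}(\kappa,\rho,\varepsilon)=\Theta\big(\kappa^{3/4}\rho^{-1/4}+\sqrt\kappa\log(1/\varepsilon)\big).$$

*Proof.* Theorem 2 gives the upper bound. The second term of the lower bound follows as in Step 1 of Theorem 1, with $B_{11}=\operatorname{diag}(z_0,\dots,z_D)$ and $\xi(0)=(c_0,\dots,c_D)$.

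For the first term, put $\lambda=1/\kappa$. As before, we may assume $2^{12}\lambda\le\rho\le1/\lambda$. Let $a=\sqrt{\lambda/\rho}\in[\lambda,1/64]$, $\alpha=\min\{1,\sqrt\rho\}$ and $D=N_{\rm LF}(\kappa,\rho,\varepsilon)$. With $z_r,c_r$ from Lemma 4, take
$$B_{11}=\operatorname{diag}(1,\lambda,z_0,\dots,z_D),\qquad\xi(0)=(0,1,\alpha c_0,\dots,\alpha c_D).$$
Consider a $\rho$-admissible schedule that reaches accuracy $\varepsilon$ at time $T$ with at most $D$ broadcasts, and put $E=\int_0^T\|e\|^2$.

The first coordinate stays zero. Hence (6) and Lemma 2 with $p=2$ give
$$E\le2\rho+\lambda+\alpha^2+E/1024,$$
so $E\le5\rho$. For the second coordinate $y$, Lemma 2 gives $K=\int_0^T\dot y^2\le\lambda+\lambda^2E\le6\lambda$. Thus $aE+2K/a\le17\sqrt{\lambda\rho}$.

Since $\|\xi(T)\|\le\sqrt2/3<1/2$, Lemmas 3 and 4 give (11) with $b_0=1/68$. The conclusion follows as in Theorem 1. ∎

The original rule is polynomially worse than this optimum, for instance at $\rho=1$.

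**Theorem 4.** *Let $\kappa\ge3$ and $c=10^{-7}$. Consider one agent with $B_{11}=\operatorname{diag}(1,1/\kappa)$, and any parameters satisfying (4) and $\chi(0)\le c\kappa/\log\kappa$. There is an initial state with $\|\xi(0)\|=1$ from which the original rule needs at least $c\kappa/\log\kappa$ broadcasts to reach $\|\xi\|\le1/2$.*

*Proof.* Put $\lambda=1/\kappa$ and $\omega=\beta+\delta/\theta$. Let $0=t_0<t_1<\dots$ be the broadcast instants, and write
$$h_k=t_{k+1}-t_k,\qquad\xi(t_k)=(z_k,y_k),\qquad q_k^2=z_k^2+\lambda^2y_k^2,\qquad X_k=\chi(t_k)/\theta .$$
During hold $k$ we have $g(t_k+s)=(s^2-\sigma)q_k^2$. If $q_k>0$, the hold is finite by (5), and it ends with equality in (3). Together with (5), this gives
$$X_{k+1}=(h_k^2-\sigma)q_k^2,\tag{12}$$
$$\exp(-\omega h_k)X_k\le X_{k+1}\le X_k-\omega\big(h_k^3/3-\sigma h_k\big)q_k^2 .\tag{13}$$

*Case 1: $X_0\le400\lambda^2$ or $\omega\ge200\lambda\log\kappa$.* Start from $(0,1)$, and suppose that $\|\xi\|$ first reaches $1/2$ in $(t_{N-1},t_N]$. Then $y_k\in[1/2,1]$ for $k<N$, and $\sum_{k<N}h_k\ge\kappa/2$.

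Put $U_k=\sqrt{X_k}/\lambda$. For $1\le k\le N$, (12) gives $U_k\le h_{k-1}\le1+2U_k$. For $h\ge3$ we have $h^3/3-\sigma h\ge h(h^2-\sigma)/4$. Thus (12) and (13) imply
$$U_{k-1}^2\ge U_k^2(1+\omega U_k/4)\qquad\text{whenever }U_k\ge3.\tag{14}$$
The indices $k\in\{1,\dots,N\}$ with $U_k\ge3$ therefore form an initial segment $I$. Along it, $U_k$ decreases and stays below $U_0$. If $X_0\le400\lambda^2$, it follows that $h_k\le41$ for all $k<N$, so $N\ge\kappa/82$.

Otherwise $\omega\ge200\lambda\log\kappa$. If $I$ is nonempty, (14) and $\omega\theta>1$ give $U_1^3\le4U_0^2/\omega\le4\kappa^2\chi(0)$. Hence $U_1\le\kappa/100$. We bound $\sum_{k\in I}U_k$ in two parts.

- If $\omega U_k\ge4$, then $U_k\le U_{k-1}/\sqrt2$. These terms, together with $U_1$, sum to at most $4U_1\le0.04\kappa$.
- Every other term satisfies $\omega U_k/8\le\log(1+\omega U_k/4)\le2\log(U_{k-1}/U_k)$. These terms sum to at most $16\omega^{-1}\log\kappa\le0.08\kappa$.

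Consequently $\kappa/2\le\sum_{k<N}h_k\le7N+0.24\kappa$, and $N\ge\kappa/27$.

*Case 2: $X_0>400\lambda^2$ and $\omega<200\lambda\log\kappa$.* Here $X_0<\omega\chi(0)\le200c$. Choose
$$z_0=\sqrt{X_0/(4-\sigma)},\qquad y_0=\sqrt{1-z_0^2}.$$
Then $y_0\ge0.99$ and $\lambda^2\le0.01z_0^2$. Let $N_0=\lfloor\kappa/(6\cdot10^4\log\kappa)\rfloor$, so that $3\omega N_0\le0.01$ and $3\lambda N_0\le0.01$. We show by induction that $\sqrt3\le h_k\le3$ for $k<N_0$. This keeps the second coordinate above $0.9$ during the first $N_0$ holds, which proves the theorem.

Assume the claim for all $j<k$. By (13), $X_0\ge\dots\ge X_k\ge0.99X_0$. Also $y_0\ge\dots\ge y_k\ge0.9$. For $j<k$, define
$$\zeta_j=\Big(\frac{X_{j+1}}{4-\sigma}-\lambda^2y_j^2\Big)^{1/2},\qquad H_j(z)=\Big(\sigma+\frac{X_{j+1}}{z^2+\lambda^2y_j^2}\Big)^{1/2}.$$
Then $h_j=H_j(|z_j|)$ and $H_j(\zeta_j)=2$. For $z\ge0$, the function $H_j(z)$ decreases and $zH_j(z)$ increases. So $zH_j(z)$ lies between $2z$ and $2\zeta_j$. Since $|z_{j+1}|=(h_j-1)|z_j|$, we obtain
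$$\big||z_{j+1}|-\zeta_j\big|\le\big||z_j|-\zeta_j\big|.\tag{15}$$

The sequence $z_0^2,\zeta_0^2,\dots,\zeta_{k-1}^2$ is bounded below by $0.98z_0^2$. Its total variation is at most $0.01z_0^2+2\lambda^2\le0.03z_0^2$. The sequence of square roots therefore has total variation at most $0.016z_0$. By (15) and the triangle inequality, $\big||z_k|-z_0\big|\le0.032z_0$. Hence $0.9z_0^2\le q_k^2\le1.1z_0^2$, which also holds for $k=0$.

If $h_k>3$, then (13) gives $X_{k+1}\le X_0$, and (12) gives $h_k^2\le4/0.9$, a contradiction. So $h_k\le3$. Then (13) gives $X_{k+1}\ge0.99X_0$, and (12) gives $h_k^2\ge3.6$. This completes the induction. ∎

## 5 Examples

The block of duration $21$ in Lemma 5 consists of the seven holds
$$1,\quad2,\quad2,\quad4-2\sqrt2,\quad4+2\sqrt2,\quad4-2\sqrt2,\quad4+2\sqrt2 .$$
Their mean is $3$, whereas periodic sampling with $\|M\|=1$ is unstable for every period above $2$. Even so, no mode exceeds its initial amplitude during the block.

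For leader-follower networks, large $\kappa$ and $\varepsilon=1/3$, Theorems 3 and 4 give the following worst-case counts.

| Reserve $\rho$ | Original rule, any tuning | Best admissible schedule |
|---|---|---|
| $1/\kappa$ | $\Omega(\kappa)$ | $\Theta(\kappa)$ |
| $1$ | $\Omega(\kappa/\log\kappa)$ | $\Theta(\kappa^{3/4})$ |
| $c\kappa/\log\kappa$ | $\Omega(\kappa/\log\kappa)$ | $\Theta(\kappa^{1/2}\log^{1/4}\kappa)$ |

For three leaderless agents with $\rho=1$ and $\varepsilon=1/6$, scalar weights always allow $O(\sqrt\kappa)$ broadcasts by Proposition 1. With matrix weights of unrestricted dimension, the worst case is $\Theta(\kappa^{3/4})$ by Theorems 1 and 2.

## 6 Conclusion

For the protocols and triggering inequalities of Pan et al. (2021a), the optimal worst-case number of broadcasts has order (1) in the ranges of Theorems 1 and 3. The reserve reduces communication only through its fourth root. At fixed small $\varepsilon$, reaching the Chebyshev count requires a reserve of order $\kappa$.

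Three questions remain. The leaderless constant deteriorates as $\rho$ approaches $1/\kappa$. Theorem 4 is proved only for the leader-follower rule. Finally, the optimal schedule uses a common clock and bounds on the spectrum and the initial disagreement, and it is open whether purely local rules can match it.

## 7 Appendix

**Lemma 2.** *Let $S\succeq0$, $\dot v=-S\hat v$ and $w=\hat v-v$. For $p=1,2$,*
$$\int_0^T\hat v^TS^p\hat v\le v(0)^TS^{p-1}v(0)+\int_0^Tw^TS^pw .$$

*Proof.* Integrate the identity
$$\tfrac d{dt}\,v^TS^{p-1}v=-2v^TS^p\hat v=w^TS^pw-v^TS^pv-\hat v^TS^p\hat v$$
and discard the nonnegative terms in $v$. ∎

**Lemma 3.** *Let $y$ be a continuous, piecewise linear real function on $[0,T]$, sampled with holds of lengths $h_k$ that partition $[0,T]$. Suppose that $\int_0^T(\hat y-y)^2\le E$ and $\int_0^T\dot y^2\le K$. Then, for every $a>0$,*
$$(y(T)-y(0))^2\le(aE+2K/a)\sum_k\log(1+ah_k).$$

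*Proof.* Let $\Delta_k$ be the increment of $y$ over hold $k$, and let $E_k,K_k$ be the two integrals over that hold. Then $\Delta_k^2\le h_kK_k$. Integrating over the hold also gives $\Delta_k^2=2\int(y-\hat y)\dot y\le aE_k+K_k/a$. Therefore
$$\Delta_k^2\,\frac{1+ah_k}{ah_k}\le aE_k+2K_k/a .$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_k\Delta_k\Big)^2\le(aE+2K/a)\sum_k\frac{ah_k}{1+ah_k}.$$
Finally, $s/(1+s)\le\log(1+s)$ for $s\ge0$. ∎

The next lemma combines the classical extremal property of Chebyshev polynomials with a positivity argument that handles asynchronous broadcasts.

**Lemma 4.** *Let $0<a\le1/64$ and let $D\ge1$ be an integer. There are $z_0,\dots,z_D\in[a,1/32]$ and $c_0,\dots,c_D>0$ with $\sum_rc_r^2=1$ such that the following holds.*

*Let $S$ be the Laplacian of a positively weighted scalar path whose first edge has weight $1$, and let $v(0)=(1,-1,0,\dots,0)$. Alternatively, let $S=1$ and $v(0)=1$. Fix a schedule with at most $D$ distinct broadcast instants in $[0,T)$, and let $h_k$ be the hold lengths of agent 1, truncated at $T$. Let $P(z)=v_1(T)$, where $\dot v=-zS\hat v$ under this schedule. Then*
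$$\prod_k(1+ah_k)\le\exp(23D\sqrt a)\Big(\sum_rc_r^2P(z_r)^2\Big)^{1/2}.$$

*Proof.* Each interval between consecutive broadcast instants raises the maximal degree in $z$ by at most one. So $P$ is a polynomial of degree at most $D$.

At $z=-a$, put $\bar v_i=(-1)^{i-1}v_i$. Then $\dot{\bar v}_i=a\sum_j|S_{ij}|\hat{\bar v}_j$ and $\bar v(0)\ge0$, so $\bar v$ stays nonnegative. Since $S_{11}=1$, we have $\dot v_1\ge a\hat v_1$. Consequently
$$P(-a)\ge\prod_k(1+ah_k).$$

Let $f$ be the affine map with $f(a)=1$ and $f(1/32)=-1$, and define $z_r$ by $f(z_r)=\cos(r\pi/D)$. Let $l_r$ be the Lagrange basis polynomials for these nodes. The sign of $l_r(-a)$ is $(-1)^r$. The Chebyshev polynomial $C_D$ satisfies $C_D(f(z_r))=(-1)^r$, so interpolation gives
$$W:=\sum_r|l_r(-a)|=C_D(f(-a)).$$
Since $1<f(-a)\le1+256a\le\cosh(23\sqrt a)$, we have $W\le\exp(23D\sqrt a)$. Put $c_r^2=|l_r(-a)|/W$. Interpolating $P$ gives
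$$P(-a)\le W\sum_rc_r^2|P(z_r)|\le W\Big(\sum_rc_r^2P(z_r)^2\Big)^{1/2}.\qquad∎$$

The last lemma is a form of super-time-stepping (Alexiades et al., 1996) for the Fejér kernel. The recursive ordering comes from Lebedev and Finogenov (1971), and its non-expansive version appears in Agarwal et al. (2021). We prove the form needed here.

**Lemma 5.** *For every $\tau>0$ there is a block of $m\le1+4\sqrt\tau$ lengths $h_j\ge\min\{1/5,\tau\}$, with sum $\tau$, such that for all $\lambda\in[0,1]$ and $k\le m$,*
$$\Big|\prod_{j\le k}(1-h_j\lambda)\Big|\le1,\qquad0\le\prod_{j\le m}(1-h_j\lambda)\le\frac1{1+\tau\lambda}.$$

*Proof.* Write $\lambda=\sin^2\psi$. For $q$ a power of two and $\varphi\in(0,\pi]$, define
$$F_{q,\varphi}(\lambda)=\frac{\cos2q\psi-\cos\varphi}{1-\cos\varphi}.$$
Then
$$F_{1,\varphi}=1-\frac{\lambda}{\sin^2(\varphi/2)},\qquad F_{2q,\varphi}=F_{q,\pi-\varphi/2}\,F_{q,\varphi/2}.$$
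Thus $F_{q,\varphi}$ is a product of $q$ factors $1-h\lambda$ with $h\ge1$. Order them recursively, placing the factors of $F_{q,\pi-\varphi/2}$ first. We have $|F_{q,\varphi}|\le1$ on $[0,1]$ whenever $\varphi\ge\pi/2$, and $\pi-\varphi/2\ge\pi/2$ always. By induction, every proper initial product is bounded by $1$ in absolute value.

Now concatenate the factors of $F_{1,\pi},F_{2,\pi},\dots,F_{2^{r-1},\pi}$. All initial products of these $2^r-1$ factors are bounded by $1$ in absolute value. The full product is $S_r=\prod_{j<r}\cos^2(2^j\psi)$. Since $\sin^2(2^r\psi)=4^r\lambda S_r$,
$$S_{r+1}=S_r(1-4^r\lambda S_r)\le\frac{S_r}{1+4^r\lambda S_r}.$$
By induction, the lengths sum to $-S_r'(0)=(4^r-1)/3=:\ell_r$, and $0\le S_r\le1/(1+\ell_r\lambda)$.

Take the least $r\ge1$ with $\ell_r\ge\tau$, and multiply all lengths by $\tau/\ell_r$. This gives both product bounds. If $r=1$, there is a single length $\tau$. If $r\ge2$, then $\tau>\ell_{r-1}\ge\max\{4^{r-2},\ell_r/5\}$. Hence $m<2^r\le4\sqrt\tau$, and every length is at least $1/5$. ∎
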